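# Collapse of ADMM in Distant-Supervised Heterogeneous Multitask Learning: A Tight Worst-Case Guarantee and Lower Bounds for Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Distant-supervised heterogeneous multitask learning (DHML) forecasts an event from the largest of several language-wise linear scores. Its generalization bound concerns a global empirical minimizer, but the model is trained by the alternating direction method of multipliers (ADMM) with a max constraint. We study this ADMM when all subproblems are solved exactly. With penalty $\rho$, its long-run average logistic loss is at most $\log 2+1/\rho$. This is tight up to $1/\rho$: for any number of languages $L\ge2$ and any $\rho$, an open set of initial states, depending on $\rho$, gives limiting loss at least $\log 2$ on a separable data set.

Our main result shows that failure is typical for weak signals. Take two languages, no intercept, a convex regularizer, and bounded symmetric features with a regular density. Draw a large sample from the model itself, with a true parameter of small norm $\alpha$. The weights then end within $O(1/\rho)$ of zero. This holds for every $\rho$ if the initial state has size at most $c/(\rho\sqrt\alpha)$, and from *every* initial state if $\rho\le c\alpha^{-3/2}$. In both cases, penalties $\rho\gg1/\alpha$ lose almost all of the signal. The collapse persists on symmetrized samples whose training loss is smooth and strictly convex.

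## Introduction

In multilingual event forecasting, a label records whether an event occurred, but not which language announced it. Zhao, Wang, and Guo (2018) address this with DHML, which takes the maximum of the language-wise scores. They introduce a constraint $Z=\max_lQ_l$ and train the model by ADMM. Their Theorem 1 solves the nonconvex $Q$-subproblem globally, and their Theorem 2 bounds the excess risk of a global empirical minimizer. Wang and Zhao (2017) use the same splitting for multi-instance learning, and Taylor et al. (2016) use a related one for neural networks. It is natural to hope that, for a large enough penalty, the guarantee extends to the computed estimator.

Convergence for large penalties is known for many nonconvex problems (Li and Pong 2015; Hong, Luo, and Razaviyayn 2016; Wang, Yin, and Zeng 2019; Themelis and Patrinos 2020). Several hand-built cycling examples are also known. Neither line of work settles the present question, for three reasons. 1) **The range condition fails.** The convergence theory needs a smooth block whose image covers the other block, whereas linear scores fill only a small subspace. 2) **Cycling may be harmless.** A small oscillation around a good predictor still gives a good predictor. 3) **Isolated examples say little about samples.** A statistical lower bound must withstand sampling noise, arbitrary tie-breaking, and changes of initialization.

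This paper shows that the oscillation has a systematic effect. In a positive sample with two nearly equal scores, the multiplier handicaps the language that has just won, so the two languages receive credit in turn. This pulls the scores together. Summed over the data, these pulls shrink the weights toward zero. The contributions are as follows:

- **Determine the worst-case guarantee.** The long-run average loss is at most $\log2+1/\rho$. The constant $\log 2$ cannot be lowered for any $\rho$ or $L\ge2$, even on separable data (Theorems 1 and 2).
- **Prove collapse under weak signals.** For two languages without intercepts, the weights fall to $O(1/\rho)$ on every regular data set with small signal $s$. This happens from all small initial states, and from all initial states when $\rho\le cs^{-3/2}$ (Theorem 3).
- **Rule out consistency and stationarity for large penalties.** In that setting, ADMM started at zero is inconsistent on well-specified data for all large $\rho$. With a slowly increasing penalty, it can converge to a non-stationary point of a smooth, strictly convex loss (Corollaries 1 and 2).

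## Problem Formulation

There are $n$ samples, called bags. Bag $i$ has a label $y_i\in\{0,1\}$ and a feature vector $x_{il}$ for each of $L$ languages. Its scores are $X_iw=(w_l'x_{il})_{l\le L}$, where $w_l=\Theta_l'U_l$ in the notation of DHML. The training loss is

$$F(w)=\hat{\mathbb E}\,\ell(\max X_iw,y_i),\qquad \ell(z,y)=\log(1+e^z)-yz .$$

Here $\hat{\mathbb E}$ and $\hat{\mathbb P}$ denote averages and fractions over bags, so $F(0)=\log2$. We write $|\cdot|$ for the Euclidean norm. For arrays indexed by bags, $\langle a,b\rangle=\hat{\mathbb E}\,a_i'b_i$ and $\|a\|^2=\langle a,a\rangle$. Bag indices are usually omitted.

Let $\Omega$ be a finite convex regularizer minimized at $0$, possibly $\Omega=0$. Put $V^k=Xw^k$ and $m^k=\max Q^k$. With scaled multipliers $u$ and $v$, the ADMM is

$$
\begin{aligned}
Q^k&\in\arg\min_Q\ (\max Q-Z^{k-1}+u^{k-1})^2+|Q-V^{k-1}+v^{k-1}|^2,\\
w^k&\in\arg\min_w\ \Omega(w)+\tfrac\rho2\|Q^k+v^{k-1}-Xw\|^2,\\
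Z^k&=\arg\min_Z\ \ell(Z,y)+\tfrac\rho2(Z-m^k-u^{k-1})^2,\\
u^k&=u^{k-1}+m^k-Z^k,\qquad v^k=v^{k-1}+Q^k-V^k .
\end{aligned}\tag{1}
$$

Ties may be broken arbitrarily. The *state* is $(V^k,Z^k,v^k,u^k)$, and its *size* $h_k$ is defined by

$$h_k^2=\|V^k\|^2+\|Z^k\|^2+\|v^k\|^2+\|u^k\|^2 .$$

Iteration (1) comes from the augmented Lagrangian in Equation (9) of Zhao, Wang, and Guo (2018), with $u=-\Lambda_2/\rho$ and $v=\Lambda_3/\rho$. It covers two cases of DHML:

1. The topic maps $\Theta_l$ are fixed and absorbed into the features, and $\Omega$ is the $\ell_{2,1}$ penalty.
2. The maps are learned, with two topics, at least two features per language, $\lambda_1=\lambda_2=0$, and $\Lambda_1=0$ initially. Splitting the coordinates of $w_l$ into two groups of constant sign shows that every $w_l$ has a feasible factorization. The joint $(\Theta,U)$ step is therefore least squares, and $\Lambda_1$ stays zero.

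## Models

### A separable data set

For $L\ge2$, the data set $\mathcal S_L$ has twelve bags. Each language has an intercept and one keyword count. The counts in the first two languages are listed below, with each pair occurring twice. All other counts are zero.

| Label | Counts |
|---|---|
| $y=1$ | $(15,0),\ (0,15),\ (12,12)$ |
| $y=0$ | $(11,6),\ (6,11),\ (10,10)$ |

An event occurs exactly when some count exceeds $11.5$, so $\inf F=0$. Both classes have mean $(9,9)$.

### Weak-signal data

**Definition 1 (regular data).** Let $L=2$, $B\ge1$, and $s>0$. A data set is *$(B,s)$-regular* if the following hold for every unit vector $w$, where $M_i=\max X_iw$ and $g_i=|(X_iw)_1-(X_iw)_2|$.

- (A1) $|X_iw|\le B$ for all $i$, and $\hat{\mathbb P}(|M_i|\ge1/B)\ge1/B$.
- (A2) $\hat{\mathbb P}(g_i\le\tau)\le B\tau$ for $\tau\ge\sqrt s$, and $\hat{\mathbb P}(y_i=1,\ \tau/2\le g_i\le\tau)\ge\tau/B$ for $\sqrt s\le\tau\le1/B$.
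- (A3) $\hat{\mathbb E}(2y_i-1)M_i\le s$.

Condition (A2) says that score gaps are spread out near zero; for small $s$ it excludes intercepts. Condition (A3) bounds the signal. Corollary 1 verifies all three conditions for random samples.

### Relation to existing results

1. **Oscillation at a concave kink.** Wang, Yin, and Zeng (2019) show that ADMM can oscillate, for any penalty, on $\min -|x|+|y|$ subject to $x=y\in[-1,1]$. This is the mechanism behind our results. In their example, however, every feasible point is optimal.
2. **Other cycles.** Xie, Yang, and Li (2026) give a two-cycle for a scalar composite problem. The preprint arXiv:2612.33172 gives non-KKT two-cycles for a different splitting, from initial points that depend on the penalty. Theorem 3 covers one fixed initial state for all penalties, and all initial states for a range of penalties. We know of no earlier result of either kind for iteration (1) on random data.
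3. **Multi-block divergence.** The $w$- and $Z$-steps do not interact, so (1) is a two-block method. Its failure is unrelated to the example of Chen et al. (2016).
4. **Borrowed tools.** The quantity $h_k^2$ is the standard ADMM Lyapunov function (Boyd et al. 2011), centered at zero. Theorem 2 treats a nonconvex projection locally as a convex one, an idea used by Bauschke and Noll (2014).

## Analysis of the Parameter Optimization

### One iteration

Optimality in (1) gives $\rho u^k=\partial_z\ell(Z^k,y)$ and $\rho\,\hat{\mathbb E}X_i'v_i^k\in\partial\Omega(w^k)$. Hence, for $k\ge1$,

$$\langle v^k,V^k\rangle\ge0,\qquad\langle v^{k+1}-v^k,V^{k+1}-V^k\rangle\ge0.\tag{2}$$

The next lemma records the solution of the subproblem studied by Zhao, Wang, and Guo (2018), in the form we need.

**Lemma 1.** *For one bag, put $a=V^{k-1}-v^{k-1}$, $b=Z^{k-1}-u^{k-1}$, $A=\max a$, $e^k=a-Q^k$, and $t^k=m^k-b$.*

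1. *If $b\ge A$, then $t^k=(A-b)/2\le0$ and $m^k=A-t^k$. The vector $e^k$ equals $t^k$ at one maximal coordinate of $a$ and is zero elsewhere.*
2. *If $b<A$, then $e^k_l=(a_l-m^k)_+$ and $t^k=\sum_le^k_l>0$.*

*In both cases $|e^k|\le|t^k|$ and $(e^k)'Q^k=t^km^k$.*

Proof: Fix $m=\max Q$. For $m\ge A$, the closest $Q$ to $a$ raises one maximal coordinate, at cost $(m-A)^2$. For $m<A$, it clips all coordinates at $m$, at cost $\sum_l(a_l-m)_+^2$. Adding $(m-b)^2$ gives a strictly convex, differentiable function of $m$. Setting its derivative to zero proves the claims. □

Write $z^k=(V^k,Z^k)$, $\mu^k=(v^k,u^k)$, $P^k=(Q^k,m^k)$, and $\nu^k=(e^k,-t^k)$.

**Lemma 2.** *Every run satisfies*

$$h_{k-1}^2-h_k^2=\|P^k-z^{k-1}\|^2+2\langle\nu^k,P^k\rangle+2\langle\mu^k,z^k\rangle,\tag{3}$$

*with $\langle\nu^k,P^k\rangle=0$. Identity (3) also holds for the difference of two runs.*

Proof: We have the linear relations $z^k+\mu^k=P^k+\mu^{k-1}$ and $\mu^{k-1}=z^{k-1}-P^k-\nu^k$. Square the first, and substitute the second into $\langle P^k,\mu^{k-1}\rangle$. For a single run, Lemma 1 gives $\langle\nu^k,P^k\rangle=0$. □

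### The worst-case guarantee

**Theorem 1.** *For all data, all $L$, all $\rho>0$, and every initial state,*

$$\frac1K\sum_{k=1}^KF(w^k)\le\log2+\frac1\rho+\frac{\rho h_0^2}{2K}.$$

Proof: Sum (3) up to $K+1$, and use $h_{K+1}^2+2\langle\mu^{K+1},z^{K+1}\rangle\ge0$. This gives

$$\sum_{k=1}^K\Big(\|P^{k+1}-z^k\|^2+2\langle\mu^k,z^k\rangle\Big)\le h_0^2 .$$

By (2) and convexity of $\ell$, we have $\rho\langle\mu^k,z^k\rangle\ge\hat{\mathbb E}\ell(Z^k,y)-\log2$. The loss is 1-Lipschitz, and $|\max V^k-Z^k|\le|Q^{k+1}-V^k|+|m^{k+1}-Z^k|$. Therefore

$$F(w^k)-\log2\le\rho\langle\mu^k,z^k\rangle+\sqrt2\,\|P^{k+1}-z^k\| .$$

Apply $\sqrt2x\le\rho x^2/2+1/\rho$ and sum over $k$. □

The proof uses the $w$-step only through $\langle v^k,V^k\rangle\ge0$. In the joint $(\Theta,U)$ step, this inequality follows from optimality under rescaling of $U$. Theorem 1 thus also covers the full DHML algorithm with exact steps and any $\lambda_1,\lambda_2\ge0$.

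**Scaling convention.** In the remaining lemmas and proofs of this section, all iteration variables are multiplied by $2\rho$. Theorem statements keep the original units. Put $H_k=(2\rho h_k)^2$, and put $\kappa=1-2y\in\{\pm1\}$ for each bag. Lemmas 1 and 2 are unchanged, and for $k\ge1$,

$$u^k=\kappa+\tanh\big(Z^k/(4\rho)\big),\qquad u^kZ^k=\kappa Z^k+\chi(Z^k),\tag{4}$$

where $\chi(Z)=Z\tanh(Z/(4\rho))$. The function $\chi$ is 2-Lipschitz and satisfies $\chi(Z)\ge\phi(|Z|)/8$, where $\phi(R)=\min(R^2/\rho,R)$.

**Theorem 2.** *Run (1) on $\mathcal S_L$ with $\Omega=0$. For every $L\ge2$ and $\rho>0$, there is a nonempty open set of initial states from which $\liminf_kF(w^k)\ge\log2$.*

Proof: Let $\theta\in(0,1)$ solve $\theta=1-\tanh(\theta/(8\rho))$, and put $\beta=-\theta/2$. Use the intercepts to give every bag the scores $V=(\beta,\beta,\beta-2,\dots,\beta-2)$. Set $v_l=0$ for $l>2$, and choose the other variables as follows.

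- For negative bags, $Z=\beta$, $u=\theta$, and $v_1=v_2=-\theta/2$.
- For positive bags, $Z=\beta+\theta$ and $u=-\theta$. One copy of each pair has $(v_1,v_2)=(0,\theta)$, and the other has $(\theta,0)$.

By Lemma 1, negative bags get $m=\beta$ and $e_1=e_2=\theta/2$. Positive bags get $m=\beta+\theta$, with $e_l=-\theta$ for the language $l\le2$ that has $v_l=0$.

In each of the first two languages, $e$ sums to zero over the bags. It is also orthogonal to the counts, because the class means agree. The $w$-step therefore leaves $V$ unchanged. By (4), $Z$ and $u$ are unchanged as well. The two copies of each positive bag exchange their $v$, so this run has period two.

Now take a state sufficiently close to either state of the cycle. By Lemma 1, $e$ has the same support as on the cycle, it sums to $t$, and $Q_l=m$ on that support. Writing $\delta$ for differences from the cycle, we obtain $\langle\delta\nu,\delta P\rangle=0$. Convexity gives $\langle\delta\mu,\delta z\rangle\ge0$.

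By (3), the distance to the cycle does not increase. The argument thus applies at every step, and $\sum_k\|\delta P^k-\delta z^{k-1}\|^2<\infty$.

On negative bags, $Q_1^k=Q_2^k$ throughout, so $V_1^k-V_2^k\to0$. The three negative points are affinely independent. Hence the keyword weights of languages 1 and 2 tend to zero, and the other languages never attain the maximum. All bags thus receive asymptotically equal scores. Since the classes are balanced, the claim follows. □

The limiting predictors are not even locally optimal. Adding a positive multiple of $(\text{count}-11.5)$ to each score lowers the loss of every bag.

### Collapse under weak signals

**Theorem 3.** *For every $B\ge1$ there are $c,C>0$ with the following property. Let the data be $(B,s)$-regular with $s\le c$, and let $\rho>0$. Suppose that*

$$\text{(a)}\quad h_0\le\frac{c}{\rho\sqrt s}\qquad\text{or}\qquad\text{(b)}\quad\rho\le c\,s^{-3/2}.$$

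*Then every run of (1) satisfies $h_k\le C/\rho$ and $|w^k|\le C/\rho$ for all $k\ge C(1+\rho h_0)^3$.*

The proof shows that a corrected energy decreases over blocks of $N$ iterations. Let $M^k=\max V^k$, and let $j_k$ be the first language attaining it. Define

$$\Phi_k=\tfrac12H_k+\hat{\mathbb E}\,\kappa\,(v^k_{j_k}-u^k).$$

The correction is at most $\sqrt{2H_k}$ in absolute value, so $H_k/4-2\le\Phi_k\le H_k+1$.

Consider a block that starts after at least one iteration, and renumber its states $0,\dots,N$. Put

$$\omega=B\max_{k\le N}|w^k-w^0| .$$

By (A1), no score moves more than $\omega$ from its starting value. For one bag, define

$$r^k=Q^k-V^k=v^k-v^{k-1},\qquad q^k=m^k-Z^{k-1},\qquad D^k=|r^k|^2+(q^k)^2 .$$

Also put $D=\sum_{k=1}^ND^k$, $g^0=|V^0_1-V^0_2|$, and

$$S=\sum_{k=1}^N\Big[\kappa(m^k-M^k)+\tfrac12D^k\Big]-\kappa\big(v^N_{j_N}-v^0_{j_0}\big).$$

By (2), $\|Q^k-V^{k-1}\|^2\ge\|r^k\|^2+\|V^k-V^{k-1}\|^2$. By (A1), $\|Xw\|\ge B^{-3/2}|w|$, so $\sum_k\|V^k-V^{k-1}\|^2\ge\omega^2/(B^5N)$. Now sum (3) over the block, using (2), (4), the relation $Z^k=m^k-(u^k-u^{k-1})$, and (A3). The result is

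$$\Phi_0-\Phi_N\ \ge\ \frac{\omega^2}{2B^5N}+\hat{\mathbb E}S+\sum_{k=1}^N\Big(\hat{\mathbb E}\chi(Z^k)-s|w^k|\Big).\tag{5}$$

The next lemma shows that nearly tied positive bags make $S$ grow linearly in $N$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$, and for each $N\ge10^4$ there is an $\varepsilon\in(0,1/2]$, such that every bag satisfies the following.*

1. *If $g^0\ge1+2\omega$, then $S\ge0$.*
2. *Always $S\ge D/4-20N-4\omega$.*
3. *If $\omega\le\varepsilon$ and $|M^0|+1\le\varepsilon\rho$, then*
$$S\ge\frac N{50}\,\mathbf 1\{y=1,\ 1/8\le g^0\le1/4\}-C_0\sqrt N .$$

Proof: **Part 1.** One language $j$ leads the other language $\bar j$ by at least 1 throughout the block. Hence

$$r_j^k\le m^k-M^k\le r_j^k+(r^k_{\bar j}-r^k_j-1)_+\le r_j^k+\tfrac12|r^k|^2,$$

where the last step uses $(x-1)_+\le x^2/4$. For either sign of $\kappa$, the $k$th summand of $S$ is at least $\kappa r^k_j$. These terms telescope and cancel the boundary term.

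**Part 2.** We have $v^k=-e^k-(V^k-V^{k-1})$ and $t^k=q^k+u^{k-1}$, with $|u^{k-1}|\le2$. Thus, for $k\ge1$,

$$|v_l^k|\le|q^k|+2+2\omega,\qquad|m^k-M^k|\le|r^k|,\qquad|Z^k-m^k|\le2.\tag{6}$$

Since $v^0=v^1-r^1$, the boundary term is at most $3\sqrt D+4+4\omega$ in absolute value. Therefore $S\ge D/2-4\sqrt{ND}-4-4\omega$, which implies Part 2.

**Part 3.** *Reduction to frozen scores.* By Parts 1 and 2, we may assume $g^0\le2$ and $D\le100N$. Subtract $M^0$ from $V,Q,Z,m$, which preserves the $Q$-step and $S$. By (6), all variables are then bounded in terms of $N$.

Suppose Part 3 fails for fixed $N$ along a sequence $\varepsilon\to0$. Pass to a convergent subsequence on which $y$, $j_0$, $j_N$, and the indicator are constant. Limits of minimizers of the $Q$-step are minimizers. In the limit, $u^k\equiv\kappa$ by (4), and, after relabeling the languages, $V^k\equiv V=(0,-g)$. For $k\ge1$, we also have $Z^k=m^k$ and $v^k=-e^k$.

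It suffices to prove the claimed bound for this limit with an error $O(\sqrt N)$, and then to take $C_0$ larger than the implied absolute constant. The boundary term is $O(\sqrt N)$. If $\kappa=1$ or $g\ge1$, the argument of Part 1 with $j=1$ gives $S\ge-O(\sqrt N)$, as required.

*The multiplier becomes negative.* Let $\kappa=-1$ and $g<1$. The summands of $S$ are $\zeta^k=-m^k+D^k/2$. By (6), $\zeta^k\ge-1/2$ and $|m^k|\le10\sqrt N$. For $k\ge2$ we have $t^k=m^k-m^{k-1}-1$. Hence $t^{k_1}\le0$ for some $2\le k_1\le20\sqrt N+2$.

Step $k+1$ applies Lemma 1 with $a=V+e^k$ and $b=m^k+1$. Put $A^k=\max(V+e^k)$. For $k\ge1$ we have $A^k\ge-g$, because $e^k$ has at most one negative coordinate.

If $k\ge2$ and $t^k\le0$, then $A^k\le0$ and $m^k=A^{k-1}-t^k\ge-g$. It follows that

$$t^{k+1}=\tfrac12(A^k-m^k-1)\le-\tfrac12(1-g).$$

By induction, $e^k\le0$ for all $k\ge k_1$.

*Summation.* Substitute $Q^k=V+e^{k-1}-e^k$ into $(e^k)'Q^k=t^km^k$. For $k\ge2$ this gives

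$$\zeta^k=-g\,e_2^k-\tfrac12(W^k-W^{k-1}),\qquad W^k=(m^k)^2+|e^k|^2\le2D^k+2 .$$

Among the last $\lceil\sqrt N\rceil$ steps, choose $k_2$ with $D^{k_2}\le100\sqrt N$. Use the identity on $(k_1,k_2]$ and the bound $\zeta^k\ge-1/2$ elsewhere. Then

$$S\ge g\sum_{k_1<k\le k_2}|e_2^k|-O(\sqrt N).$$

Finally, suppose $1/8\le g\le1/4$. Then $t^k\le-3/8<-g$ for $k>k_1$. A step that uses language 1 produces $a=(t^k,-g)$, so the next step uses language 2. Thus $|e_2^k|\ge3/8$ in at least one of any two consecutive steps. We conclude that $S\ge3N/128-O(\sqrt N)$, and $3/128>1/50$. □

Fix $N=\lceil(800C_0B^2)^2\rceil$, its associated $\varepsilon$, and $c_1=1/(40\sqrt B)$. From here on, unnamed constants $c,C$ depend only on $B$.

**Lemma 4.** *There are $s_0,c_2\in(0,1]$ and $\Phi_*\ge1$, depending only on $B$, with the following property. Let $s\le s_0$, and consider a block with $R=|w^0|$. Suppose that $R\le c_1s^{-1/2}$ or $\rho\le c_2s^{-3/2}$. Then $\Phi_N\le\Phi_0+C$. If moreover $\Phi_0\ge\Phi_*$, then $\Phi_N\le\Phi_0-c/\sqrt{\Phi_0}$.*

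Proof: **1. Blocks with large motion.** Put $T=\omega^2+\hat{\mathbb E}D$. By Lemma 3(2), the first two terms on the right of (5) total at least $cT-C$. We claim that the last sum is at least $-C\sqrt T-C$.

If $R\le c_1s^{-1/2}$, this follows from $\chi\ge0$ and $s|w^k|\le1+\omega$. Otherwise $\rho\le s^{-3/2}$. By (6), (A1), and the Lipschitz bound on $\chi$,

$$\hat{\mathbb E}\chi(Z^k)\ge c\phi(|w^k|)-C\sqrt T-C .$$

For small $s_0$, we have $c\phi(x)-sx\ge-Cs^2\rho\ge-C$ for all $x\ge0$. This proves the claim.

Hence $\Phi_0-\Phi_N\ge cT-C$, which gives the first assertion. It also gives the second when $T\ge T_0$, for a suitable constant $T_0$.

Now let $T<T_0$. By (6) and $|Z^0-M^0|\le|q^1|+|r^1|+\omega$, we have $H_0\le C(R^2+1)$. Choosing $\Phi_*$ large therefore makes $R$ larger than any prescribed constant. In particular, $|w^k|\le2R$ throughout the block. Since $R\le C\sqrt{\Phi_0}$, it remains to prove a decrease of at least $c/R$.

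Put $\tau=\max(1/R,\sqrt s)$. By (A2), Lemma 3(1) applies to all but a fraction $B(1+2\omega)\tau$ of the bags. Applying Lemma 3(2) to the others gives

$$\hat{\mathbb E}S\ge-C\tau.\tag{7}$$

**2. Blocks near the origin.** Suppose $R\le c_1s^{-1/2}$ and $2BR\le\varepsilon\rho$. Then $\tau=1/R$, and

$$\sum_ks|w^k|\le2NsR\le\frac N{800BR}.$$

If $\omega>\varepsilon$, then (5) and (7) give a decrease of at least $c\varepsilon^2-C/R$. This suffices for large $R$.

If $\omega\le\varepsilon$, then Lemma 3(3) applies to every bag. By (A2), a fraction at least $1/(4BR)$ of the bags are positive with $g^0\in[1/8,1/4]$. A fraction at most $2B/R$ are not covered by Lemma 3(1). Hence

$$\hat{\mathbb E}S\ge\frac N{200BR}-\frac{2BC_0\sqrt N}R\ge\frac N{400BR}.$$

By (5), the decrease is at least $N/(800BR)$.

**3. All other blocks.** By (6), $\|Z^k-M^0\|\le C$. For large $R$, (A1) and Chebyshev's inequality show that $|Z^k|\ge R/(2B)$ on a fraction at least $1/(2B)$ of the bags. Thus (5) and (7) give

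$$\Phi_0-\Phi_N\ge c\phi(R)-CsR-C\tau .$$

If $2BR>\varepsilon\rho$, then $\phi(R)\ge\varepsilon R/(2B)$. The right side is then at least 1 for small $s_0$ and large $R$.

Otherwise $R>c_1s^{-1/2}$, so the hypothesis gives $\rho\le c_2s^{-3/2}$. In this case

$$\phi(R)=R^2/\rho\ge(c_1/c_2)\,sR,\qquad\tau\le sR/c_1^2 .$$

For small $c_2$, the decrease is at least $sR\ge c_1^2/R$. □

Proof of Theorem 3: Return to the original numbering of the iterations. Equations (2)–(4) give $H_k\le H_{k-1}+2\sqrt{H_k}$, so

$$\sqrt{H_k}\le\sqrt{H_{k-1}}+2.\tag{8}$$

Divide the run into blocks, starting at state 1. In case (b), Lemma 4 applies to every block.

In case (a), as long as the lemma applies, $\Phi$ stays below $\max(\Phi_1,\Phi_*+C)$ at block endpoints. Also, $\sqrt{H_1}\le2cs^{-1/2}+2$ and $|w^k|\le B^{3/2}\sqrt{4\Phi_k+8}$. If the constant $c$ in the theorem is small, these bounds keep $|w^k|\le c_1s^{-1/2}$ at every endpoint. By induction, the lemma again applies to every block.

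While $\Phi\ge\Phi_*$, each block lowers $\Phi^{3/2}$ by at least a constant. After $C(1+H_1)^{3/2}$ blocks, $\Phi$ therefore stays below $\Phi_*+C$ at all endpoints. Inequality (8) bounds the intermediate states. Dividing by $2\rho$ completes the proof. □

## Consequences for Random Data

We return to the original units and take $L=2$. Let $x=(x_1,x_2)$ have a symmetric distribution $\mathcal D$ with bounded support. Assume its density is bounded above, and bounded away from zero near the origin. Uniform distributions on centered balls and cubes qualify. In this section, constants depend only on $\mathcal D$.

Draw the bags independently from the model itself:

$$\Pr(y=1\mid x)=\frac1{1+e^{-M^*}},\qquad M^*=\max_l\,(w_l^*)'x_l,\qquad|w^*|=\alpha>0 .$$

Let $\mathcal R$ be the population logistic risk. It is minimized by $w^*$.

**Corollary 1 (inconsistency).** *Let $\alpha\le c$. Almost surely, for all large $n$, the following holds simultaneously for all $\rho>0$ and all runs. If $h_0\le c/(\rho\sqrt\alpha)$ or $\rho\le c\alpha^{-3/2}$, then*

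$$\limsup_k|w^k|\le\frac C\rho,\qquad\limsup_k\frac{\log2-\mathcal R(w^k)}{\log2-\mathcal R(w^*)}\le\frac C{\rho\alpha}.$$

Proof: We check regularity, first in the population. For unit $w$, the score difference is a one-dimensional marginal of $\mathcal D$. Its density is bounded above, and bounded below near zero, uniformly in $w$. Both labels have conditional probability at least $1/3$. These facts give (A2).

Some $|w_l|$ is at least $1/\sqrt2$, so $w_l'x_l\ge c$ with probability at least $c$. This gives (A1). Finally, $\mathbb E[2y-1\mid x]=\tanh(M^*/2)$ is $O(\alpha)$ in absolute value, which gives (A3) with $s=C\alpha$.

Enlarge $B$ and $s$ by constant factors to leave slack. The events in (A1) and (A2) form VC classes, and only thresholds $\tau\ge\sqrt s$ are needed. The functions in (A3) form a bounded Lipschitz family. Uniform laws of large numbers therefore transfer regularity to the sample, and Theorem 3 gives the first bound.

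Convexity of $\ell$ gives $\mathcal R(w)\ge\log2-C\alpha|w|$. Pinsker's inequality gives

$$\log2-\mathcal R(w^*)\ge\tfrac12\mathbb E\tanh^2(M^*/2)\ge c\alpha^2 .$$

The second bound follows. □

The corollary has three implications. 1) From the zero state, every large $\rho$ leaves excess risk $\Omega(\alpha^2)$, however large the sample. 2) For $1/\alpha\ll\rho\le c\alpha^{-3/2}$, even starting at $w^*$ does not help. 3) Taking $\alpha$ to be a small multiple of $\rho^{-2/3}$, each large penalty has a well-specified instance with excess risk $\Omega(\rho^{-4/3})$ from every initial state.

The next result shows that local minima of the loss are not the cause.

**Corollary 2 (convex loss).** *Let $\alpha\le c$ and $\Omega=0$. Add the reflection $(-x_i,1-y_i)$ of every bag to the sample. Almost surely, for all large $n$, the following hold.*

1. *$F$ is smooth and strictly convex, and $|\nabla F(0)|\ge c\alpha$.*
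2. *If $\rho\ge C/\alpha$ and either condition of Corollary 1 holds, then $\liminf_k|\nabla F(w^k)|\ge c\alpha$.*
3. *Start from the zero state and let $\rho\to\infty$. Increase it by a factor of at most two at a time, at least $C$ iterations apart, keeping the unscaled multipliers at each change. Then $w^k,Q^k,Z^k\to0$ and the unscaled multipliers stay bounded. The method thus converges to a feasible point whose weights are not stationary for $F$.*

Proof: Since $\ell(-z,1-y)=\ell(z,y)$, a bag and its reflection together contribute

$$\ell(\max V,y)+\ell(\min V,y)=\ell(V_1,y)+\ell(V_2,y).$$

So $F$ is the average of two ordinary logistic regression losses. It is strictly convex for large $n$, and its gradient is $C$-Lipschitz.

Put $V_l^*=(w_l^*)'x_l$. By symmetry of $\mathcal D$,

$$-(w^*)'\nabla F(0)\ \longrightarrow\ \tfrac18\mathbb E\Big[\big(\tanh\tfrac{V_1^*}2+\tanh\tfrac{V_2^*}2\big)(V_1^*+V_2^*)\Big]\ge c\,\mathbb E(V_1^*+V_2^*)^2\ge c\alpha^2 .$$

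This proves Part 1.

The regularity argument of Corollary 1 also applies to the reflected bags. All the conditions are preserved when the two samples are merged. Theorem 3 then gives Part 2.

For Part 3, suppose a stage with constant penalty ends with $\rho h\le C$. The next stage starts with $\rho h\le2C$, which satisfies condition (a) for small $\alpha$. By Theorem 3, it returns to $\rho h\le C$ within a bounded number of iterations. By (8), $\rho h$ is bounded in between. Hence $h_k\to0$, the multipliers $\rho u^k$ and $\rho v^k$ are bounded, and $Q^k=V^k+v^k-v^{k-1}\to0$. □

## Conclusions

The generalization bound of DHML does not extend to its training algorithm, even when every subproblem is solved exactly. In the worst case, ADMM guarantees only the loss of the zero predictor, up to $1/\rho$. For two languages without intercepts, it erases weak signals on typical data, and neither more samples nor convexity of the loss prevents this.

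Several cases remain open. Theorem 3 does not cover intercepts, three or more languages, or regularized updates of the topic maps. It gives no conclusion when $\rho\gg s^{-3/2}$ and the initial state is large, and the risk bound in Corollary 1 is informative only for $\rho\gg1/\alpha$. We have not shown that the exponents $1/2$ and $3/2$ are optimal.
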